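\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\CL{\mathcal{L}}
\def\CN{\mathcal{N}}
\def\CD{\mathcal{D}}
\def\te{\tilde e}
\def\tp{\tilde p}
\def\eps{\varepsilon}
\def\fine{\quad\diamondsuit}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\Ber{\operatorname{Ber}}

\begin{document}

\title[Coincidence of posterior distributions]{When finitary and Bayesian posterior distributions of a mean can coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After $n$ terms of an infinite exchangeable sequence have been observed, one may consider the posterior distribution of the average of the first $N$ terms, or that of the mean of the directing measure, assumed to exist almost surely. We determine how close these two laws can be. For every large $N$ we construct a non-degenerate prior, depending on $N$ and necessarily heavy-tailed, under which they are \emph{equal} for all $n\le c\sqrt N$, and at expected total variation distance at most $Ce^{-cN/n}$ for all $1\le n\le N$. Conversely, for $C\sqrt N\le n\le N$ and for every prior, this distance is at least $e^{-CN/n}$ times the probability that the two means differ. Here $c$ and $C$ are absolute constants.
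\end{abstract}

\maketitle

\section{Introduction}

A Bayesian statistician who regards $\xi_1,\xi_2,\dots$ as exchangeable can give two meanings to inference about a mean. One refers to the average $\te_N(f)=N^{-1}\sum_{i\le N}f(\xi_i)$ over a finite population, which could in principle be observed. The other refers to $\tp(f)=\int f\,d\tp$, where $\tp$ is the random probability of de Finetti's theorem. Bassetti \cite{B} compares the conditional laws of these two quantities given $\xi(n)=(\xi_1,\dots,\xi_n)$. His Proposition 3.1 shows that the first converges to the second as $N\to\infty$, provided that $\tp(|f|)<\infty$ almost surely. His Proposition 3.2 bounds their Wasserstein distance by terms of order $n/N$ and $(N-n)^{-1/2}$, under a second moment condition. Both proofs couple the two laws in the natural way, through the sequence itself.

Other couplings can do better. For binary sequences and $n=0$, the rate $1/N$ holds for Beta priors \cite{GR} and for priors with a sufficiently regular density \cite{MPS,DF20}, and Mijoule, Peccati and Swan \cite{MPS} prove that no non-degenerate prior gives a faster rate. Their lower bound needs integrability. Indeed, it follows from a theorem of Yamato \cite{Y} that the two \emph{prior} laws are equal for a Dirichlet process with Cauchy parameter; see also \cite{LP}. This equality is lost with the first observation.

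It is then natural to ask whether the two \emph{posterior} laws can be equal, and whether anything limits their proximity in the generality of Proposition 3.1 of \cite{B}. We answer both questions. For every large $N$ there is a non-degenerate prior, depending on $N$, under which they coincide for all $n\le c\sqrt N$. No such prior exists when $n\ge C\sqrt N$. In the latter range, the smallest possible ratio between their expected total variation distance and the bound given by the natural coupling lies between $e^{-CN/n}$ and $Ce^{-cN/n}$. We know of no earlier non-degenerate example of coincidence with $n\ge1$, and of no earlier lower bound of this kind free of moment conditions.

Section \ref{S2} fixes the notation and treats some preliminary cases. Section \ref{S3} contains the lower bound (Proposition \ref{lower}), and Section \ref{S4} the construction (Proposition \ref{upper}).

Some of our tools come from other fields. Hadamard's three-lines theorem is used in Section \ref{S3} as in the work on population recovery of Polyanskiy, Suresh and Wu \cite{PSW}, which follows Moitra and Saks \cite{MS}. The threshold $\sqrt N$, and the use of M\"obius transformations, were suggested by the quantum mean estimator of Kothari and O'Donnell \cite{KO}. Lemma \ref{bits} is a variant of estimates on bounded indistinguishability in \cite{BMTW,W}.

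Finally, the results bear on the problem of Diaconis and Freedman \cite{DF80}, who showed that $n$ coordinates of an exchangeable $N$-vector are within $n^2/N$, in total variation, of a mixture of i.i.d.\ vectors. We find that $\sqrt N$ is also the threshold for an exact statement: $n$ coordinates of a non-trivial exchangeable vector \emph{with sum zero} can be such a mixture when $n\le c\sqrt N$ and $N$ is large, and cannot when $n\ge C\sqrt N$.

\section{Finitary and Bayesian posterior distributions of a mean}\label{S2}

Let $(\xi_k)_{k\ge1}$ be an exchangeable sequence in a Polish space, directed by $\tp$. Let $f$ be a real measurable function with
\begin{equation}\label{ass}
P\{\tp(|f|)<\infty\}=1 .
\end{equation}
Write $\CL_{V|U}$ for the conditional law of $V$ given $U$, and $d_{TV}$ for the total variation distance, with values in $[0,1]$. Set
\[
\Delta_{n,N}:=\E\, d_{TV}\big(\CL_{\te_N(f)|\xi(n)},\CL_{\tp(f)|\xi(n)}\big),\qquad
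\Gamma_N:=P\{\te_N(f)\ne\tp(f)\}.
\]
Thus $\Delta_{n,N}$ is the distance between the laws of $(\xi(n),\te_N(f))$ and $(\xi(n),\tp(f))$, and the natural coupling gives $\Delta_{n,N}\le\Gamma_N$. We call the model \emph{non-degenerate} if $\Gamma_N>0$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{example}[Cauchy parameter]
Let $f(x)=x$ and let $\tp$ be a Dirichlet process whose parameter is a multiple of a Cauchy law. Both $\te_N(f)$ and $\tp(f)$ are convex combinations of i.i.d.\ Cauchy variables, with weights independent of them. Hence $\Delta_{0,N}=0$; compare \cite{Y}. However, $\Delta_{1,N}>0$, because $P\{\te_N(f)=\xi_1\}>0=P\{\tp(f)=\xi_1\}$.
\end{example}

\begin{example}[Three units]
Put $Z_i=f(\xi_i)-\tp(f)$ and $Y_i=f(\xi_i)-\te_3(f)$. Conditional independence gives $\E\operatorname{sgn}(Z_1Z_2)\ge0$. Since $Y_1+Y_2+Y_3=0$, one has $\E\operatorname{sgn}(Y_1Y_2)=-\frac13P\{Y\ne0\}$. So $\Delta_{2,3}\ge\frac16P\{Y\neq0\}$ for every prior.
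\end{example}

The convexity argument of \cite{MPS} shows that coincidence requires both tails of $f(\xi_1)$ to be non-integrable. Here $w_1$ is the Wasserstein distance of order one, possibly infinite.

\begin{proposition}\label{integrable}
Assume \eqref{ass} and $P\{f(\xi_1)\ne f(\xi_2)\}>0$. If the positive or the negative part of $f(\xi_1)$ is integrable, then
\[
\inf_{0\le n\le N,\ N\ge1}N\,\E\, w_1\big(\CL_{\te_N(f)|\xi(n)},\CL_{\tp(f)|\xi(n)}\big)>0 .
\]
\end{proposition}

{\it Proof.} Suppose that the positive part is integrable. The function $\phi(x)=\log(1+e^x)$ is strictly convex and $1$-Lipschitz, and $\phi(f(\xi_1))$ is integrable. So the expected distance is at least $\E J_N$, where $J_N=\E[\phi(\te_N(f))|\tp]-\phi(\tp(f))\ge0$. Moreover $J_N>0$ whenever $f$ is not $\tp$-almost surely constant. Fix such a value of $\tp$, and replace each $f(\xi_i)$ by its conditional expectation given the indicator of $\{f(\xi_i)>\tp(f)\}$. By Jensen's inequality this does not increase $J_N$. The new variables are bounded, with variance $v>0$, so Taylor's formula gives $\liminf NJ_N\ge\phi''(\tp(f))v/2$. Fatou's lemma concludes the proof. $\fine$

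\section{A lower bound valid for every prior}\label{S3}

\begin{proposition}\label{lower}
There is an absolute constant $C$ such that, under \eqref{ass},
\[
\Delta_{n,N}\ge e^{-CN/n}\,\Gamma_N\qquad\text{whenever } C\sqrt N\le n\le N .
\]
\end{proposition}

Consider, for $i\le N$,
\begin{equation}\label{ZY}
Z_i=f(\xi_i)-\tp(f),\qquad Y_i=f(\xi_i)-\te_N(f).
\end{equation}
The laws of $Z(n)$ and $Y(n)$ are at distance at most $\Delta_{n,N}$, and $\Gamma_N\le P\{Z\ne0\}$. Hence Proposition \ref{lower} is a consequence of the following statement.

\begin{proposition}\label{zerosum}
Let $Z\in\mathbb R^N$ be a mixture of i.i.d.\ vectors, and let $Y\in\mathbb R^N$ be exchangeable with $\sum_iY_i=0$. If $C\sqrt N\le n\le N$, then
\[
d_{TV}(\CL_{Z(n)},\CL_{Y(n)})\ge e^{-CN/n}\big(P\{Z\ne0\}+P\{Y\ne0\}\big).
\]
\end{proposition}

We first need an anti-concentration inequality that involves no moments.

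\begin{lemma}\label{anti}
If $N\ge2$ and $Z$ is a mixture of i.i.d.\ vectors, then $S=\sum_{i\le N}Z_i$ satisfies
$P\{S^2\ge\|Z\|_2^2/8>0\}\ge P\{Z\ne0\}/48$.
\end{lemma}

{\it Proof.} Extend $Z$ to $Z_1,\dots,Z_{2N}$, and let $\Sigma$ and $V$ be the sum and the sum of squares of these variables. Let $\E'$ denote conditional expectation given the unordered sample of size $2N$. Then
\[
\E'S^2=\frac{NV+(N-1)\Sigma^2}{2(2N-1)}\ge\frac V4+\frac{\Sigma^2}6 .
\]
Now $2S=\Sigma+\sum_{i\le N}(Z_i-Z_{N+i})$. Exchanging the members of each pair at random attaches independent signs to the differences. Therefore $\E'S^4\le\frac3{16}(\Sigma^2+2V)^2\le12(\E'S^2)^2$. By the Paley--Zygmund inequality, on $\{V>0\}$ the event $\{S^2\ge V/8\}$ has conditional probability at least $1/48$. $\fine$

\medskip
{\it Proof of Proposition \ref{zerosum}.} Let $d$ be the distance to be estimated, $q=P\{Z\ne0\}+P\{Y\ne0\}$ and $r=n/(2N)$. Assume $q>0$. Fix $a\in\{0,1\}$ and put
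\[
\sigma(x)=\frac{x^2}{1+x^2},\qquad w(x)=1-e^{iax}(1-\sigma(x)),\qquad w_\zeta=\frac{w}{1+\zeta w}.
\]
One has $|w|^2=\sigma^2+4(1-\sigma)\sin^2(ax/2)\le2\sigma$. Hence, for $x\ne0$,
\[
2\re\frac1w-1=\frac{1-|1-w|^2}{|w|^2}\ge\frac{\sigma}{|w|^2}\ge\frac12 .
\]
In particular, $w_\zeta$ is holomorphic in $\zeta$ for $\re\zeta>-3/4$. We consider two cases: $s=1$ with $\re\zeta\ge-1/8$, and $s=r$ with $\re\zeta=1/r$. In both of them
\[
1-\Big|1-\frac{w_\zeta}s\Big|^2=\frac{|w_\zeta|^2}{s^2}\Big(2s\re\Big(\frac1w+\zeta\Big)-1\Big)\ge\frac{\sigma}{2|1+\zeta w|^2},
\]
so that $|1-w_\zeta/s|\le1-\kappa\sigma$ with $\kappa=\frac14(1+2|\zeta|)^{-2}$. For a finite real family $z=(z_j)$ define
\[
\Phi_{\zeta,s}(z)=\sum_j\int_0^\infty e^{iauz_j}\,\partial_u[\sigma(uz_j)]\prod_{l\ne j}\Big(1-\frac{w_\zeta(uz_l)}s\Big)du .
\]
It vanishes at $z=0$, and in both cases
\begin{equation}\label{Phib}
|\Phi_{\zeta,s}(z)|\le-\frac1\kappa\int_0^\infty\partial_u\prod_l\big(1-\kappa\sigma(uz_l)\big)du\le\frac1\kappa .
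\end{equation}
So $H_a(\zeta)=\E\Phi_{\zeta,1}(Z)-\E\Phi_{\zeta,1}(Y)$ is continuous on $\{\re\zeta\ge-1/8\}$, holomorphic inside, and bounded in modulus by $q/\kappa$.

Let $A$ contain each of the indices $1,\dots,N$ independently with probability $r$. Averaging $\Phi_{\zeta,r}((z_j)_{j\in A})$ over $A$ gives $r\,\Phi_{\zeta,1}(z)$. By Chernoff's bound, $P\{|A|>n\}\le e^{-n/6}$. Exchangeability and \eqref{Phib} then give
\[
|H_a(\zeta)|\le\frac{2d+qe^{-n/6}}{r\kappa}\qquad(\re\zeta=1/r).
\]
Apply the three-lines theorem to $H_a(\zeta)/(1+\zeta)^2$ on $-1/8\le\re\zeta\le1/r$. With $\vartheta=r/(8+r)$, and since $r^{-\vartheta}\le C$, we obtain
\begin{equation}\label{3l}
|H_a(0)|\le Cq\,\big(2d/q+e^{-n/6}\big)^{\vartheta}.
\end{equation}

On the other hand, with $S=\sum_jz_j$,
\[
\Phi_{0,1}(z)=\int_0^\infty e^{iauS}g_z(u)\,du,\qquad g_z(u)=-\partial_u\prod_j\frac1{1+u^2z_j^2},
\]
and $g_z$ is a probability density if $z\ne0$. Hence
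\[
H_0(0)=P\{Z\ne0\}-P\{Y\ne0\},\qquad\re\big(H_0(0)-H_1(0)\big)=\E F(Z)-\E F(Y),
\]
where $F(z)=\int(1-\cos uS)g_z(u)du\ge0$. Clearly $F(Y)=0$. The function $F$ is scale invariant, and $g_z\ge\frac45e^{-4}$ on $[1,2]$ when $\|z\|_2=1$. It follows that $F(z)\ge c$ whenever $S^2\ge\|z\|_2^2/8>0$. By Lemma \ref{anti}, $\E F(Z)\ge cP\{Z\ne0\}$, and so $|H_0(0)|+|H_1(0)|\ge cq$. Comparison with \eqref{3l} yields
\[
2d/q+e^{-n/6}\ge e^{-C_1N/n}
\]
for an absolute constant $C_1$. If $n^2/N$ is large enough, $e^{-n/6}$ is at most half of the right-hand side. $\fine$

\section{Priors for which the two posterior distributions coincide}\label{S4}

From now on the observations are integers and $f(x)=x$.

\begin{proposition}\label{upper}
There are absolute constants $c,C$ with the following property. For every $N\ge C$ there is a prior, carried by the finitely supported laws on $\Z$, such that $\Gamma_N\ge1/200$ and
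\[
\Delta_{n,N}=0\quad(n\le c\sqrt N),\qquad\Delta_{n,N}\le Ce^{-cN/n}\quad(1\le n\le N).
\]
\end{proposition}

We first construct a random law together with an auxiliary integer $\tau$, which has the same posterior distribution as $\xi_1+\dots+\xi_N$. To this end, each discrepancy between the two posteriors is cancelled by adding prior mass. The added mass creates a smaller discrepancy at a larger scale, and the procedure is repeated. At the end the prior is modified so that $\tau$ becomes $N\tp(f)$.

Let $m\ge10$ be an integer, $D=N/m^2$ and $\rho=21/20$. We shall choose a small constant $\gamma$, then a small constant $\eps$, then a large constant $D_0$, and we assume $D\ge D_0$. Until $\eps$ and $D_0$ have been fixed, $c$ and $C$ do not depend on $\eps$ or $D$.

\subsection{Scales and interpolation}

\begin{lemma}\label{scales}
There are integers $L_j\in[\rho^j/2,2\rho^j]$, $j\ge1$, with $L_1=1$, such that
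\[
\sum_{j=1}^J\sin^2(L_jv/2)\ge c\log(1+\rho^{2J}v^2)\qquad(J\ge1,\ |v|\le\pi).
\]
\end{lemma}

{\it Proof.} Let $e^{-s_J(v)}$ be the exponential of minus the left-hand side, and put
\[
I_J=\rho^J\int_{-\pi}^\pi(1+\rho^J|v|)e^{-s_J(v)}dv .
\]
With $k=\lfloor\rho^J\rfloor$, choose $L_J\in\{k,\dots,2k-1\}$ so as to minimize $I_J$. If $k|v|\ge2\pi$, the average of $\cos Lv$ over these values of $L$ is at most $1/(k|\sin(v/2)|)\le1/2$. The average of $\exp(-\sin^2(Lv/2))$ is then at most $7/8$. The other values of $v$ contribute at most $C$ to $I_J$. Hence $I_J\le\frac78\rho^2I_{J-1}+C$, and $I_J$ is bounded because $\frac78\rho^2<1$.

Since $s_J$ is $C\rho^J$-Lipschitz, it follows that $(1+\rho^J|v|)e^{-s_J(v)}\le C$. This proves the claim when $\rho^J|v|$ exceeds a suitable constant. Otherwise, let $j\le J$ be the largest index with $L_j|v|\le\pi$. Then $L_j|v|\ge\min(\rho^J|v|/2,\pi/5)$, and the $j$th term alone is at least $c\rho^{2J}v^2$. $\fine$

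\medskip
Put $\omega_k=(2k-1)\pi/(6m)$ and $\CN=\{\sin^2(\omega_k/2):1\le k\le3m\}$. For $\eta,\eta'\in[0,1]$ and a finitely supported complex measure $\sigma$ on $[0,1]$, define $\bar\eta=\max(\eta,m^{-2})$,
\[
w(\eta,\eta')=\begin{cases}1&\eta'=\eta,\\2+\eta'/\bar\eta&\eta'\ne\eta,\end{cases}
\qquad\|\sigma\|_\eta=\sum_{\eta'}w(\eta,\eta')^2|\sigma\{\eta'\}| .
\]
The norms $\|\cdot\|_\eta$ with $\eta\le2/m^2$ are uniformly equivalent.

\begin{lemma}\label{interp}
There is a polynomial $T(\zeta)$ of degree at most $3m$, whose coefficients are real measures on $\CN$, such that $\int G\,dT(\zeta)=G(\zeta)$ for every polynomial $G$ of degree at most $2m$. Moreover, if $y\ge0$ and $\cosh y=|\zeta|+|1-\zeta|$, then
\[
\|T(\zeta)\|_\eta\le C(1+|\zeta|/\bar\eta)^2e^{3my}\qquad(\zeta\in\mathbb C,\ \eta\in[0,1]).
\]
\end{lemma}

{\it Proof.} Let $\chi$ be smooth and even, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Put $\Psi(\omega)=\sum_l\chi(l/m)e^{il\omega}$. For $\zeta=\sin^2(\omega/2)$, give the $k$th point of $\CN$ the mass $[\Psi(\omega-\omega_k)+\Psi(\omega+\omega_k)]/(6m)$. This is an even trigonometric polynomial in $\omega$, hence a polynomial in $\zeta$. It reproduces $G$ because the quadrature rule on the $6m$ equidistant points $\pm\omega_k$ is exact in degree $5m$.

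Next, $|\im\omega|=y$ and $|\sin(\re\omega/2)|\le|\zeta|^{1/2}$. Let $d_k^\pm$ be the distance of $\re\omega\pm\omega_k$ from $2\pi\Z$. Poisson summation gives $|\Psi(\omega\pm\omega_k)|\le Cme^{3my}(1+md_k^\pm)^{-6}$. Also
\[
2+\sin^2(\omega_k/2)/\bar\eta\le C(1+|\zeta|/\bar\eta)(1+md_k^\pm)^2 .
\]
It remains to note that $\sum_k(1+md_k^\pm)^{-2}\le C$. $\fine$

\medskip
Since $y\le2|\zeta|^{1/2}$, the function $x\mapsto T(x/m^2)$ is bounded in $\|\cdot\|_0$ on bounded subsets of $\mathbb C$, uniformly in $m$. By Cauchy's estimates, so are its derivatives. Put $\eta_*=\gamma/m^2$ and $F=\delta_{\eta_*}+T(0)-T(\eta_*)$. We can fix $\gamma\le1/36$ so small that
\begin{equation}\label{filler}
\int G\,dF=G(0)\quad(\deg G\le2m),\qquad\sum_{\eta}(m^2\bar\eta)^{3/2}|F\{\eta\}|\le\rho^{1/4}.
\end{equation}
The set $\CN_*=\CN\cup\{\eta_*\}$ is contained in $[\eta_*,1-\eta_*]$. We require $\gamma D_0\ge4$.

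\subsection{The binomial case}
For $0\le K\le N$, let $U_K$ be the linear functional on polynomials of degree at most $N$ that sends $\eta^l$ to $\binom Kl/\binom Nl$. If $K$ is binomial with parameters $(N,\eta)$, then
\begin{equation}\label{tilt}
\E[e^{sK}U_KG]=\varphi^NG(\zeta),\qquad\varphi=1-\eta+\eta e^s,\quad\zeta=\eta e^s/\varphi ,
\end{equation}
as one checks on monomials. Define the entire measure-valued functions
\[
P_\eta(s)=e^{-N\eta s}\varphi^NT(\zeta),\qquad
\Lambda_\eta(s)=P_\eta(s)+e^{-N\eta s}\varphi^N(\delta_\eta-T(\eta)).
\]
Against either of them, a polynomial $G$ of degree at most $m$ has integral $\E[e^{s(K-N\eta)}U_KG]$. Note that $P_\eta(0)=T(\eta)$ and $\Lambda_\eta(0)=\delta_\eta$.

\begin{lemma}\label{one}
If $\eta_*/2\le\eta\le1-\eta_*$ and $|\re s|\le(N\eta)^{-1/2}$, then
\begin{align*}
\|P_\eta(s)\|_\eta+\|\Lambda_\eta(s)\|_\eta&\le C\exp\big(-cD\sin^2(\im s/2)\big),\\
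\|P_\eta(s)-T(\eta)\|_\eta+\|\Lambda_\eta(s)-\delta_\eta\|_\eta&\le C\sqrt{N\eta}\,|s| .
\end{align*}
\end{lemma}

{\it Proof.} Write $s=a+iv$, so that $|a|\le1$. Put $\varphi_a=1-\eta+\eta e^a$, $\eta_a=\eta e^a/\varphi_a$ and $r=|\varphi|/\varphi_a$. Then
\[
1-r^2=4\eta_a(1-\eta_a)\sin^2(v/2),\qquad|\zeta|=\eta_a/r,\qquad|\zeta|+|1-\zeta|=1/r .
\]
Furthermore $\eta_a\le e\eta$, $\eta_a(1-\eta_a)\ge c/m^2$ and $e^{-N\eta a}\varphi_a^N\le e^{N\eta a^2}\le e$. In Lemma \ref{interp} we have $e^y=(1+\sqrt{1-r^2})/r$. Hence
\[
\|P_\eta(s)\|_\eta\le Cr^{N-3m-2}e^{3m\sqrt{1-r^2}}\le Ce^{-N(1-r^2)/4},
\]
where we used $N-3m-2\ge2N/3$ and $3mx\le Nx^2/12+27/D$. The same bound holds for $|e^{-N\eta s}\varphi^N|$, and $\|\delta_\eta-T(\eta)\|_\eta\le C$. This gives the first inequality. The second follows from the first, by Schwarz's lemma if $|s|\le(N\eta)^{-1/2}$ and directly otherwise. $\fine$

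\subsection{Cancelling a discrepancy}
Put $L_{-j}=-L_j$. A \emph{state} is a family $\eta=(\eta_j)_{j\in\Z\setminus\{0\}}$ in $[0,1]$ with finitely many non-zero terms. Its \emph{order} is the largest $|j|$ with $\eta_j\ne0$. Let $p_\eta$ be the law of $\sum_jL_jB_j$, where the $B_j$ are independent with laws $\Ber(\eta_j)$. The sum of $N$ observations from $p_\eta$ is $S=\sum_jL_jK_j$, with independent binomial variables $K_j$. Its mean is $\mu(\eta)=N\sum_jL_j\eta_j$.

Let $\Pi$ be the space of real polynomials in finitely many of the $\eta_j$, of degree at most $m$ in each of them. On $\Pi$ put $U_K=\bigotimes_jU_{K_j}$. The \emph{defect} of a finite measure $M$ on pairs $(\eta,\tau)$, $\tau\in\Z$, is
\[
\CD M(G,t)=\int\Big(G(\eta)\mathbf 1_{\{\tau=t\}}-\E_\eta\big[U_KG\;\mathbf 1_{\{S=t\}}\big]\Big)dM\qquad(G\in\Pi,\ t\in\Z).
\]
We seek positive measures with zero defect.

A \emph{charge} of order $J\ge1$ is a triple $\alpha=(\eta,\nu,R)$ such that
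\begin{itemize}
\item $\eta$ has order $J$, and $\eta_j\in\CN_*$ and $\rho^{|j|}m^2\bar\eta_j\le R$ for $1\le|j|\le J$;
\item $\nu:\Z\to\mathbb R$ has sum zero and vanishes for $|t-\mu(\eta)|>\eps DR$.
\end{itemize}
In particular $R\ge\rho^J$. We identify $\alpha$ with the function $(G,t)\mapsto G(\eta)\nu(t)$, and define its \emph{cost} by
\[
|\alpha|=\eps DR\,\|\nu\|_\infty\,(R/\rho^J)^{1/2}.
\]
We require $\eps\le\gamma/4$ and $\eps D_0\ge1$. Then $\|\nu\|_\infty\le|\alpha|$, so a series of charges with summable costs converges absolutely at each $(G,t)$.

\begin{lemma}\label{step}
One can fix $\eps$ and $D_0$ so that the following holds with $\beta=\rho^{-1/4}$. Every charge $\alpha=(\eta,\nu,R)$ of order $J$ can be written as
\[
\alpha=\CD M+\sum_i\alpha_i,\qquad\sum_i|\alpha_i|\le\beta|\alpha| ,
\]
where the $\alpha_i$ are charges of order at most $J+1$. The measure $M$ is positive, has mass at most $C|\alpha|/\eps$, and is carried by states of order $J$ with $\eta_*/2\le\eta_1\le1-\eta_*$. If $R<\rho^{J+1}$, its mass is at least $c|\alpha|/\eps$.
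\end{lemma}

{\it Proof.} Suppose first that $R\ge\rho^{J+1}$, and take $M=0$. Give the coordinates $\pm(J+1)$ of $\eta$ a common value $x\in\CN_*$. This leaves $\mu(\eta)$ unchanged, and the value of $G\in\Pi$ at the new state has degree at most $2m$ in $x$. By \eqref{filler}, $\alpha$ is the sum over $x$ of the charges formed by these states, the functions $F\{x\}\nu$ and the numbers $Rm^2\bar x$. Their total cost is at most $\rho^{-1/2}\rho^{1/4}|\alpha|$.

Suppose now that $R<\rho^{J+1}$ and $\nu\neq0$. Then
\begin{equation}\label{ripe}
m^2\bar\eta_j\le\rho^{J+1-|j|}\qquad(1\le|j|\le J).
\end{equation}
Below, $j$ always ranges over this set of indices.

\emph{Step 1: the measure $M$.} Put $h=DL_J$ and $\mu=\mu(\eta)$, so that $\nu(t)=0$ for $|t-\mu|>3\eps h$. Let $\eta(x)$ be obtained from $\eta$ by replacing $\eta_J$ with $\eta_J+x/m^2$. Then $\mu(\eta(x))=\mu+hx$. Fix a smooth probability density $\lambda$, supported in $[-\gamma/2,\gamma/2]$ and bounded below by some $c_0>0$ on $[-\gamma/4,\gamma/4]$. Let $k=\lceil5\eps h\rceil\le6\eps h$ and $\kappa=(2k)^{-1}\mathbf 1_{(-k,k]}$. By homogeneity we may assume $\|\nu\|_\infty=c_0/(6h)$, and then $c\eps\le|\alpha|\le C\eps$. Let $M$ give the pair $(\eta(x),t)$ the mass
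\[
\Big[\lambda(x)\kappa(t-\mu-hx)+\frac{\mathbf 1_{\{|x|\le\eps\}}}{2\eps}\,\nu(t)\Big]dx .
\]
Wherever the second term is non-zero, the first is at least $c_0/(12\eps h)=\|\nu\|_\infty/(2\eps)$. So $M$ is positive. Summation over $t$ gives $\lambda(x)dx$, and thus $M$ is a probability.

\emph{Step 2: the remainder.} Define measures on $\CN_*^{2J}$ by
\[
\Theta(x)=T(\eta_J+x/m^2)\otimes\bigotimes_{j\ne J}\delta_{\eta_j},\qquad H(x)=\lambda(x)\Theta(x),
\]
and, with $s_j=L_jz/h$,
\[
\hat A(z)=\Big[\int\lambda(x)e^{zx}P_{\eta_J+x/m^2}(z/D)\,dx\Big]\otimes\Xi(z),\qquad\Xi(z)=\bigotimes_{j\ne J}\Lambda_{\eta_j}(s_j).
\]
By construction $\hat A(z)=\sum_{t\in\Z}A(t)e^{z(t-\mu)/h}$, a finite sum whose coefficients $A(t)$ are real measures. By \eqref{tilt}, for $G\in\Pi$,
\[
\int G\,d\Theta(x)=G(\eta(x)),\qquad\int G\,dA(t)=\int\lambda(x)\E_{\eta(x)}\big[U_KG\;\mathbf 1_{\{S=t\}}\big]dx .
\]
Therefore $(\alpha-\CD M)(G,t)=\int G\,de(t)$, where, with $y=(t-\mu)/h$,
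\begin{equation}\label{et}
\begin{split}
e(t)={}&\nu(t)\Big[\Theta(0)-\frac1{2\eps}\int_{-\eps}^\eps\Theta(x)dx\Big]
+\frac1h\Big[H(y)-\frac h{2k}\int_{y-k/h}^{y+k/h}H(x)dx\Big]\\
&+\Big[A(t)-\frac{H(y)}h\Big].
\end{split}
\end{equation}
Since $\sum_t\nu(t)=0$, $\sum_t\kappa(t-\cdot)=1$ and $\hat A(0)=\int H$, we have $\sum_te(t)=0$.

For $\eta'\in\CN_*^{2J}$ put $W(\eta')=\prod_jw(\eta_j,\eta'_j)$, and let $\|\sigma\|=\sum_{\eta'}W(\eta')^2|\sigma\{\eta'\}|$. This norm is multiplicative on product measures. We claim that there is a positive measure $\bar e$ such that
\begin{equation}\label{claim}
|e(t)|\le h^{-1}e^{-|y|}\,\bar e\quad\text{for all }t,\qquad\|\bar e\|\le C(\eps^2+D^{-1/6}).
\end{equation}
The first two terms of \eqref{et} vanish for $|y|>1$. The derivatives of $\Theta$ on $[-1,1]$ and those of $H$ are bounded in norm, and $|H''(x)|\le\int|H'''|$. By Taylor's formula, these two terms satisfy \eqref{claim} with the bound $C\eps^2$.

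\emph{Step 3: the third term.} Put $\hat H(z)=\int e^{zx}H(x)dx$. Fourier inversion along $z=\pm1+iv$, with the sign of $y$, gives
\[
A(t)-\frac{H(y)}h=\frac1{2\pi h}\int_{\mathbb R}\big[\hat A(z)\mathbf 1_{\{|v|\le\pi h\}}-\hat H(z)\big]e^{-zy}dv .
\]
On these lines $\|\hat H(z)\|\le C|z|^{-2}$. Splitting the integral at $|z|=D^{1/6}$, we see that \eqref{claim} follows from
\begin{align}
\|\hat A(z)-\hat H(z)\|&\le C|z|D^{-1/2}&&(|z|\le\sqrt D),\label{a}\\
\|\hat A(z)\|&\le C|z|^{-2}&&(|v|\le\pi h).\label{b}
\end{align}
By \eqref{ripe},
\[
x_j:=\sqrt{N\eta_j}\,|s_j|\le5|z|D^{-1/2}\rho^{-(J-|j|)/2}.
\]
The same computation with $\re z$ in place of $z$ shows that Lemma \ref{one} applies to every factor of $\hat A(z)$, once $D_0$ is large. Its second inequality gives \eqref{a}, since $\sum_jx_j\le C|z|D^{-1/2}$.

To prove \eqref{b}, note that $D\sin^2(\im s_j/2)\le x_j^2/(4\gamma)$. Use the second inequality of Lemma \ref{one} when $x_j\le1$, and the first when $x_j>1$. In both cases
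\[
\|\Lambda_{\eta_j}(s_j)\|_{\eta_j}\le\exp\big(C\min(1,x_j)-cD\sin^2(L_jv/2h)\big).
\]
Put $u=v/D$. Then $\sum_j\min(1,x_j)\le C\log(2+Du^2)$ and $\rho^J|v|/h\ge|u|/2$. Lemma \ref{scales}, applied to the factors with $j<0$, yields
\[
\|\Xi(z)\|\le C(1+Du^2)^C(1+u^2)^{-cD}\le C(1+Du^2)^{-2}.
\]
The last step uses $(1+u^2)^{c'D}\ge c'(1+Du^2)$, which holds for $1/D\le c'\le1$. The first factor of $\hat A(z)$ is bounded, so \eqref{b} follows when $|u|\ge1$.

If $|u|\le1$, put $s=z/D$, so that $|s|\le2$. The first factor of $\hat A(z)$ equals
\[
e^{-N\eta_Js}\int\lambda(x)\,\varphi_x^N\,T(\zeta_x)\,dx ,
\]
where $\varphi_x$ and $\zeta_x$ are given by \eqref{tilt} with $\eta_J+x/m^2$ in place of $\eta$. For complex $|x|\le1$ we have $|\varphi_x-1|\le1/2$ and $|\zeta_x|\le C/m^2$. So $x\mapsto T(\zeta_x)$ has bounded derivatives on the support of $\lambda$. On that support $|e^{-N\eta_Js}\varphi_x^{N+2}|\le C$, because $|\re s|=1/D$. Finally,
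\[
\varphi_x^N=\frac{m^4}{(N+1)(N+2)(e^s-1)^2}\;\partial_x^2\varphi_x^{N+2},
\]
and the fraction has modulus at most $C|z|^{-2}$. Two integrations by parts complete the proof of \eqref{b}, and hence of \eqref{claim}.

\emph{Step 4: the new charges.} Fix $\eta'\in\CN_*^{2J}$. Let $\nu^{(i)}$, $i\ge0$, be obtained by restricting $t\mapsto e(t)\{\eta'\}$ to $\{|t-\mu|\le2^ih\}$ and subtracting its average on that set. Put $\nu_i=\nu^{(i)}-\nu^{(i-1)}$, with $\nu^{(-1)}=0$. Each $\nu_i$ has sum zero and vanishes for $|t-\mu|>2^ih$. By \eqref{claim} and $\sum_te(t)=0$,
\[
e(t)\{\eta'\}=\sum_i\nu_i(t),\qquad\|\nu_i\|_\infty\le Ch^{-1}\exp(-2^{i-1})\,\bar e\{\eta'\}.
\]
By \eqref{ripe}, $\rho^{|j|}m^2\bar\eta'_j\le\rho^{J+1}W(\eta')$. Moreover, since a sum of numbers not smaller than $2$ is at most their product,
\[
|\mu(\eta')-\mu|\le\sum_{j:\,\eta'_j\ne\eta_j}N|L_j|\bar\eta_j\,w(\eta_j,\eta'_j)\le2D\rho^{J+1}W(\eta').
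\]
So $(\eta',\nu_i,5\cdot2^i\rho^JW(\eta')/\eps)$ is a charge. Its cost is at most
\[
C\eps^{-1/2}2^{3i/2}\exp(-2^{i-1})\,W(\eta')^{3/2}\,\bar e\{\eta'\}.
\]
Summing over $i$ and $\eta'$ gives a total cost of at most $C\eps^{-1/2}(\eps^2+D^{-1/6})$. Since $|\alpha|\ge c\eps$, this is below $\beta|\alpha|$ if we choose $\eps$ small and then $D_0$ large. $\fine$

\medskip
From now on $\eps$ and $D_0$ are absolute constants. We take $m=\lfloor\sqrt{N/D_0}\rfloor$, which is at least $10$ for large $N$. Let $\eta^{(k)}$ be the state with $\eta_1=k/N$ and all other coordinates zero, so that $p_{\eta^{(k)}}=\Ber(k/N)$.

\begin{lemma}\label{balanced}
There are probabilities $M_1$ and $M_2$ with zero defect and with the following properties. Under $M_1$, the order exceeds $i$ with probability at most $C\beta^i$, and $\eta_*/2\le\eta_1\le1-\eta_*$ almost surely. Under $M_2$, each pair $(\eta^{(k)},0)$, $0\le k\le N$, has positive mass.
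\end{lemma}

{\it Proof.} Iteration of Lemma \ref{step} writes any charge $\alpha$ of order $J$ as $\CD M_\alpha$, where $M_\alpha=\sum_{i\ge0}M^{(i)}$. Here $M^{(i)}$ is positive, has mass at most $C\beta^i|\alpha|$, and is carried by orders at most $J+i$. Take $J=1$, $\eta_{\pm1}=\eta_*$, $\nu=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$ and $R=\rho$. Then $M^{(0)}$ has mass at least $c|\alpha|$, and $M_1$ is obtained by normalizing $M_\alpha+M_{-\alpha}$.

Let $K$ be binomial with parameters $(N,k/N)$. The defect of the unit mass at $(\eta^{(k)},0)$ is the integral of $G$, in the coordinates $1$ and $-1$, against
\[
\big[T(k/N)\mathbf 1_{\{t=0\}}-P\{K=t\}\,U_tT\big]\otimes T(0).
\]
These measures vanish for $t\notin[0,N]$, and their sum over $t$ is zero by \eqref{tilt} with $s=0$. So this defect is a finite sum of charges $\alpha$, with $R$ taken large enough. Add the corresponding measures $M_{-\alpha}$ to the unit mass, sum over $k$, and normalize to obtain $M_2$. $\fine$

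\subsection{From polynomials to observations}
Consider a random pair $(p,\tau)$ with law $M$, where $p$ is a finitely supported law on $\Z$ and $\tau\in\Z$. Given the pair, let the $\xi_i$ be i.i.d.\ with law $p$. Denote by $d_n(M)$ the total variation distance between the laws of $(\xi(n),\xi_1+\dots+\xi_N)$ and $(\xi(n),\tau)$. We regard $M_1$ and $M_2$ as laws of $(p_\eta,\tau)$.

Let $b(\eta)=\Ber(\eta)^{\otimes n}$, a polynomial in $\eta$ with values in $\ell^1(\{0,1\}^n)$. Then $U_Kb$ is the conditional law of the first $n$ of $N$ Bernoulli trials, given that $K$ of the $N$ are successes.

\begin{lemma}\label{bits}
For $1\le n\le N/4$ there is a real polynomial $\tilde b$ of degree at most $m$, with $\tilde b(0)=b(0)$, such that for all $\eta\in[0,1]$ and $0\le K\le N$
\[
\|(b-\tilde b)(\eta)\|_1+\|U_K(b-\tilde b)\|_1\le Ce^{-cm^2/n}.
\]
\end{lemma}

{\it Proof.} We use Akhiezer's theorem \cite{A}: a $2\pi$-periodic function, holomorphic and bounded by $1$ in $|\im\omega|<y'$, is within $Ce^{-ly'}$, on the real line, of a trigonometric polynomial of degree at most $l$. Let $l=\lfloor m/2\rfloor$. Let $V$ be the de la Vall\'ee Poussin operator, which has norm at most $3$, fixes the polynomials of degree at most $l$, and takes values in those of degree less than $2l$.

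The function $B(\omega)=b(\sin^2(\omega/2))$ is even, and $\|B(\omega)\|_1=\cosh^n(\im\omega)$. Define $\tilde b$ by $\tilde b(\sin^2(\omega/2))=VB(\omega)$. The operator $V$ commutes with complex translations. Apply Akhiezer's theorem to the images of $B(\cdot+iy)$ under linear functionals of norm one, with $y'=l/(2n)$. Since $\cosh(|y|+y')\le e^{y'^2}\cosh^2y$, we obtain
\[
\|(b-\tilde b)(\zeta)\|_1\le\epsilon\,(|\zeta|+|1-\zeta|)^{2n},\qquad\epsilon=Ce^{-l^2/(4n)},\quad\zeta\in\mathbb C .
\]
This settles the case of real $\eta\in[0,1]$, and that of $K\in\{0,N\}$, where $U_K$ is evaluation at $K/N$. For $0<K<N$, take $\eta=K/N$ and $s=iv$ in \eqref{tilt}. Then $|\zeta|+|1-\zeta|=1/|\varphi|$, and Fourier inversion gives
\[
\binom NK\eta^K(1-\eta)^{N-K}\|U_K(b-\tilde b)\|_1\le\frac\epsilon{2\pi}\int_{-\pi}^\pi|\varphi|^{N/2}dv\le\frac{C\epsilon}{\sqrt{N\eta(1-\eta)}} .
\]
By Stirling's formula, the binomial probability on the left is at least $c/\sqrt{N\eta(1-\eta)}$. Finally, add the constant $b(0)-\tilde b(0)$ to $\tilde b$. $\fine$

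\begin{lemma}\label{dn}
For $n\le m$ one has $d_n(M_1)=d_n(M_2)=0$. For $1\le n\le N$ one has $d_n(M_1)\le Ce^{-cN/n}$.
\end{lemma}

{\it Proof.} If $n\le m$, put $\tilde b=b$ and $\epsilon=0$. If $m<n\le N/4$, take $\tilde b$ from Lemma \ref{bits} and let $\epsilon$ be the bound given there. The coordinates of $G=\bigotimes_{1\le|j|\le J_0}\tilde b(\eta_j)$ belong to $\Pi$, so $\CD M_i(G,t)=0$ for all $t$.

Now replace $\tilde b$ by $b$. The two terms of the defect become the joint laws of the bits $B_j$, $|j|\le J_0$, of the first $n$ observations, with $\tau$ and with $S$ respectively. At a state of order $J$, at most $2J$ factors are affected, because $\tilde b(0)=b(0)$. So each term changes by at most $(1+\epsilon)^{2J}-1$ in $\ell^1$. Letting $J_0\to\infty$ gives
\[
d_n(M_i)\le\int\big((1+\epsilon)^{2J}-1\big)dM_i .
\]
This proves the first assertion. For $M_1$, the integral is at most $C\epsilon$ when $(1+\epsilon)^2\le\beta^{-1/2}$, and $m^2\ge cN$. In the remaining cases $N/n$ is bounded, and the second assertion is trivial. $\fine$

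\subsection{Adjusting the mean}
It remains to turn $\tau$ into $N$ times the mean, without changing the law of $(\xi(N),\tau)$.

\medskip
{\it Proof of Proposition \ref{upper}.} Pairs can be added by the rule $(p,\tau)+(p',\tau')=(p*p',\tau+\tau')$, and dilated by a non-zero integer. The functional $d_n$ is convex, invariant under dilations, and subadditive under the convolution associated with this addition.

Draw a pair from $(1-e^{-N})M_1+e^{-N}M_2$, and dilate it by an independent factor which equals each of $\pm4^i$ with probability $2^{-i-1}$, $i\ge1$. Let $\mathsf G$ be the resulting law, and put $\mathsf M=\sum_{i\ge1}2^{-i}\mathsf G^{*i}$. Then
\begin{equation}\label{MG}
\mathsf M*\mathsf G\le2\mathsf M,\qquad d_n(\mathsf M)\le2d_n(\mathsf G).
\end{equation}
By Lemma \ref{dn}, $d_n(\mathsf M)$ vanishes for $n\le m$, and is at most $Ce^{-cN/n}$ for $1\le n\le N$.

Fix a pair $x=(p,\tau)$ and a factor $\ell=\pm4^i$. For $y\in[0,1]$ put $p_y=p*((1-y)\delta_0+y\delta_\ell)$. Since $p_y^{\otimes N}$ is a polynomial of degree at most $N$ in $y$, Lagrange interpolation gives
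\begin{equation}\label{lag}
p_y^{\otimes N}=p^{\otimes N}+\sum_{k=0}^Nc_k(y)\,p_{k/N}^{\otimes N},\qquad|c_k(y)|\le C_Ny,\quad\sum_kc_k(y)=0,
\end{equation}
where $C_N$ depends only on $N$. By the property of $M_2$ in Lemma \ref{balanced}, there is $c_N>0$ such that
\[
\delta_x*\mathsf G\ge c_N2^{-i}\sum_{k=0}^N\delta_{(p_{k/N},\tau)} .
\]
Let $g$ be $\tau/N$ minus the mean of $p$. Give $\ell$ the sign of $g$ (positive if $g=0$). Take the least $i$ for which $y(x):=g/\ell=|g|4^{-i}$ satisfies $y(x)\le1$ and $C_Ny(x)\le c_N2^{-i}/6$. Then $p_{y(x)}$ has mean $\tau/N$, and the signed kernel
\[
\mathsf K(x,\cdot)=\sum_kc_k(y(x))\,\delta_{(p_{k/N},\tau)}
\]
has total mass zero and satisfies $|\mathsf K(x,\cdot)|\le\frac16\,\delta_x*\mathsf G$. By \eqref{MG}, $|\mathsf M\mathsf K^j|\le3^{-j}\mathsf M$. Hence $\mathsf M'=\sum_{j\ge0}(-1)^j\mathsf M\mathsf K^j$ is at least $\mathsf M/2$. It is thus a probability, and $\mathsf M'+\mathsf M'\mathsf K=\mathsf M$.

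Take as prior the image of $\mathsf M'$ under $x\mapsto p_{y(x)}$. By \eqref{lag}, the law of $(\xi(N),N\tp(f))$ is
\[
\int p_{y(x)}^{\otimes N}\otimes\delta_\tau\,d\mathsf M'=\int p^{\otimes N}\otimes\delta_\tau\,d(\mathsf M'+\mathsf M'\mathsf K)=\int p^{\otimes N}\otimes\delta_\tau\,d\mathsf M .
\]
Therefore $\Delta_{n,N}=d_n(\mathsf M)$ for all $n\le N$, as required.

It remains to bound $\Gamma_N$. Under $M_1$, no atom of $p$ exceeds $1-\eta_*/2$, and this property is preserved by dilation and by convolution with any law. So it holds with $\mathsf M$-probability at least $1-e^{-N}$. When it holds, $\xi_1,\dots,\xi_N$ are all equal with probability at most $(1-\eta_*/2)^{N-1}\le e^{-\gamma D/4}\le e^{-1}$. Hence the vectors in \eqref{ZY} satisfy
\begin{equation}\label{nondeg}
P\{Z\ne0\}\ge P\{Y\ne0\}\ge1/4 .
\end{equation}
Lemma \ref{anti} gives $\Gamma_N\ge1/192$. $\fine$

\subsection{Consequences}

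\begin{corollary}
Let $N\ge C$, and let $\Delta^*_{n,N}$ be the infimum of $\Delta_{n,N}/\Gamma_N$ over all non-degenerate models satisfying \eqref{ass}. Then
\[
\Delta^*_{n,N}=0\quad(n\le c\sqrt N),\qquad e^{-CN/n}\le\Delta^*_{n,N}\le Ce^{-cN/n}\quad(C\sqrt N\le n\le N),
\]
and in the first case the infimum is attained. The same bounds hold if the observations are required to take finitely many values, but then the value zero is not attained.
\end{corollary}

{\it Proof.} The first part combines Propositions \ref{lower} and \ref{upper}. For the second, condition the prior of Proposition \ref{upper} on the event that $\tp$ is supported in $[-k,k]$. As $k\to\infty$ the conditioned prior converges in total variation, and so $\Delta_{n,N}$ and $\Gamma_N$ converge. Proposition \ref{integrable} shows that zero is not attained. $\fine$

\begin{corollary}
Let $N\ge C$. If $1\le n\le c\sqrt N$, there is an exchangeable vector $Y\in\mathbb R^N$ with $\sum_iY_i=0$ and $P\{Y\ne0\}>0$, such that $(Y_1,\dots,Y_n)$ is a mixture of i.i.d.\ vectors. If $C\sqrt N\le n\le N$, there is no such vector.
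\end{corollary}

{\it Proof.} Under the prior of Proposition \ref{upper}, the vectors in \eqref{ZY} satisfy $\CL_{Y(n)}=\CL_{Z(n)}$ and \eqref{nondeg}. The converse follows from Proposition \ref{zerosum}. $\fine$

\begin{remark}
With finite variances such a vector cannot exist even for $n=2$, since its coordinates would be negatively correlated.
\end{remark}

\begin{remark}
We have not optimized the constants, and we do not decide whether coincidence is possible for $c\sqrt N<n<C\sqrt N$. Nor do we know whether, for a fixed $n\ge1$, one non-degenerate prior can give coincidence for all large $N$ at once.
\end{remark}

\end{document}
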